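\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sn}{\sigma_\mathrm{n}^2}

\begin{document}

\title{A Short Proof of the Lower Bound for Over-the-Air Statistical Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the minimax lower bound of Lee, Barnes and \"Ozg\"ur for distributed estimation over a Gaussian multiple-access channel (MAC), for models with a sub-Gaussian score. First, one application of Jensen's inequality limits how well a function of the received signal can correlate with the score of the samples. Then we choose one such function, built from the estimator, and evaluate the result by one integration by parts. The proof needs no Fisher information of the channel output, posterior distribution, data processing inequality or capacity theorem. It loses nothing in the constants, extends to general memoryless MACs, and uses only one of the three original regularity conditions.
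\end{abstract}

\begin{IEEEkeywords}
minimax lower bounds, multiple-access channel, over-the-air learning, statistical estimation
\end{IEEEkeywords}

\section{Introduction}

When many wireless devices transmit at once, the receiver hears the sum of their signals. For a server that wants to learn from the devices' data, this can be an advantage, since a sum is often the very statistic it would have computed. It is then natural to ask how much any scheme can learn with a given power and a given number of channel uses.

Lee, Barnes and \"Ozg\"ur \cite{lee} gave a general answer. Their main theorem \cite[Thm.~3]{lee} bounds from below the worst-case squared error of every scheme for the Gaussian MAC, provided that the statistical model has a sub-Gaussian score. Their proof passes from risk to the Fisher information of the channel output, from there to mutual information, and from there to the power constraint. Each passage is a separate theorem.

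This paper shows that the intermediate quantities are unnecessary. First, we prove an inequality that holds for every bounded function $g$ of the received signal. Its proof divides by the noise density, which makes the encoders drop out of an exponential moment.

Second, we take $g$ to be a multiple of the estimation error minus the score of a prior. Expanding a square then gives the theorem with its exact constants. The distribution of the channel output is never differentiated, so the conditions that justify doing so can be omitted.

\subsection{Related works}

The proof in \cite{lee} uses the van Trees inequality \cite{vantrees,gill}, in the form given by Barnes, Han and \"Ozg\"ur \cite{bho}, and a bound on Fisher information by mutual information due to Barnes and \"Ozg\"ur \cite{bo}. Bounds of the latter kind can be proved more quickly by applying the Gibbs, or Donsker--Varadhan, variational principle to each posterior distribution. See Acharya, Canonne, Sun and Tyagi \cite[App.~B]{acharya}, Kim \cite[App.~D]{kim} for the Gaussian model, and the transportation lemma in \cite[Ch.~4]{blm}. These are the arguments closest to ours.

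The tools we use are classical. Jensen's inequality after a change of measure \cite[Sec.~5.4]{merhav} is the easy half of the variational principle, which Russo and Zou \cite{russo} and Xu and Raginsky \cite{xu} used to control sub-Gaussian quantities chosen in a data-dependent way. A Gaussian reference density is the usual device for bounding Gaussian capacity. Our integration by parts and our squared-cosine prior are those of the van Trees method \cite{gill,tsybakov}. Correlating the estimation error with the score of the raw samples is the idea behind fingerprinting arguments, such as the score attack of Cai, Wang and Zhang \cite{cai} and Livni's lower bounds on mutual information \cite{livni}. Our contribution is the direct route to the theorem of \cite{lee}, through Lemma~\ref{lem:main} and the test function \eqref{eq:g}.

\subsection{Structure of paper}

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:results} states the bounds. Section~\ref{sec:comparison} compares our argument with earlier ones. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusions} concludes.

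\section{Problem Statement}
\label{sec:problem}

We use the model of \cite{lee}. Let $\{p_\theta:\theta\in\Theta\}$, $\Theta\subseteq\R^d$, be a family of densities with respect to a $\sigma$-finite measure on a space $\mathcal U$. There are $n$ senders, holding i.i.d.\ samples $U_1,\dots,U_n\sim p_\theta$. We write $U=(U_1,\dots,U_n)$, $p_\theta(u)=\prod_i p_\theta(u_i)$ for its density, and $\E_\theta$ for expectation when the parameter is $\theta$. All functions are taken to be measurable and all norms are Euclidean.

Over $s$ channel uses, sender $i$ transmits $X_i=f_i(U_i)\in\R^s$, and the receiver observes
\begin{equation}
Y=X_1+\dots+X_n+Z,
\end{equation}
where $Z\sim\mathcal N(0,\sn I_s)$ is independent of $U$. We write $w(y|u)$ for the density of $Y$ given $U=u$. It is the density of $\mathcal N(\sum_i f_i(u_i),\sn I_s)$, and it does not depend on $\theta$.

\begin{definition}
An \emph{estimation scheme} $(\mathbf f,\hat\theta)$ consists of an estimator $\hat\theta:\R^s\to\R^d$ and encoders $\mathbf f=(f_1,\dots,f_n)$ that obey the power constraint
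\begin{equation}
\label{eq:power}
\E_\theta\|f_i(U_i)\|^2\le sP\quad\text{for all } i \text{ and all }\theta\in\Theta.
\end{equation}
Its \emph{risk} is $R(\theta;\mathbf f,\hat\theta)=\E_\theta\|\hat\theta(Y)-\theta\|^2$.
\end{definition}

\section{Results for Lower Bounds}
\label{sec:results}

\subsection{Preliminaries}

The \emph{score} of a sample is $S_\theta(u_i)=\nabla_\theta\ln p_\theta(u_i)$, taken to be zero where the density vanishes. A real random variable $\xi$ is \emph{sub-Gaussian with parameter $\rho$} if it has mean zero and $\E e^{t\xi}\le e^{t^2\rho^2/2}$ for all $t\in\R$. We say that the model has a \emph{$\rho$-sub-Gaussian score} if this holds for $\xi=\langle v,S_\theta(U_i)\rangle$, for every unit vector $v$ and every $\theta\in\Theta$.

Of the regularity conditions in \cite{lee}, we keep only the first:
\begin{enumerate}
\item[(i)] For almost every $u\in\mathcal U^n$, the function $\sqrt{p_\theta(u)}$ is continuously differentiable in each coordinate $\theta_j$.
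\end{enumerate}
The other two are (ii) continuity of the Fisher information and (iii) square integrability of the channel density.

\subsection{Main lower bound}

\begin{theorem}
\label{thm:main}
Let $[-B,B]^d\subseteq\Theta$, and let the model satisfy \textup{(i)} and have a $\rho$-sub-Gaussian score. Then every estimation scheme for $s$ uses of the Gaussian MAC has
\begin{equation}
\label{eq:main}
\sup_{\theta\in\Theta}R(\theta;\mathbf f,\hat\theta)\ge
\frac dn\cdot\frac{1}{\frac sd\rho^2\ln\left(1+\frac{nP}{\sn}\right)+\frac{\pi^2}{nB^2}}.
\end{equation}
\end{theorem}

Theorem~3 of \cite{lee} also assumes (ii), and has $\log_2$ in place of $\ln$. It follows from \eqref{eq:main} because $\ln x\le\log_2x$ for $x\ge1$. We claim no credit for the change of base, which the original proof also gives if information is measured in nats.

\subsection{Bounds for specific models}

The next statement recovers Corollaries~3 and~4 of \cite{lee}.

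\begin{corollary}
\label{cor:models}
The bound \eqref{eq:main} holds in the following cases.
\begin{enumerate}
\item[(a)] The Gaussian location model $\mathcal N(\theta,\sigma^2I_d)$ on the ball $\|\theta\|\le B\sqrt d$, with $\rho=1/\sigma$.
\item[(b)] The product Bernoulli model on $[\frac12-\varepsilon,\frac12+\varepsilon]^d$, where $0<\varepsilon<\frac12$, with $\rho=1/(\frac12-2\varepsilon^2)$ and $B=\varepsilon$.
\end{enumerate}
\end{corollary}

\subsection{Lower bound for a general channel}

Consider any memoryless MAC that has a transition density with respect to a $\sigma$-finite measure. Let $X^{(t)}=(X_{1t},\dots,X_{nt})$ and $Y_t$ be its inputs and output at time $t$.

\begin{theorem}
\label{thm:general}
Let the model be as in Theorem~\ref{thm:main}. Suppose that a scheme for this channel has $\frac1s\sum_{t}I_\theta(X^{(t)};Y_t)\le C_\mathrm{total}<\infty$ for all $\theta\in\Theta$, with mutual information in nats. Then
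\begin{equation}
\sup_{\theta\in\Theta}R(\theta;\mathbf f,\hat\theta)\ge
\frac dn\cdot\frac{1}{2\frac sd\rho^2C_\mathrm{total}+\frac{\pi^2}{nB^2}}.
\end{equation}
\end{theorem}

The inputs of different senders are independent. The hypothesis therefore holds for every scheme when $C_\mathrm{total}$ is the largest mutual information over product input distributions. This gives Theorem~4 of \cite{lee}, without its assumption that the channel density is bounded.

\section{Comparison to Earlier Proofs}
\label{sec:comparison}

With its cited results written out, the proof in \cite{lee} has five steps.
\begin{enumerate}
\item Differentiate the density of $Y$ under the integral sign, using (i)--(iii), and identify its score as $\E_\theta[S|Y]$, where $S=\sum_iS_\theta(U_i)$.
\item Bound $\E_\theta\|\E_\theta[S|Y]\|^2$ by $2n\rho^2I_\theta(U;Y)$.
\item Pass from $U$ to the channel inputs by data processing.
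\item Bound the resulting mutual information by capacity.
\item Apply the multivariate van Trees inequality to the model of $Y$.
\end{enumerate}
In \cite{bo}, Step~2 is proved by taking many independent copies of the experiment, restricting to a typical set, bounding fourth moments off that set, and passing to two limits. The shortest proof we can assemble from earlier work replaces this by the variational principle, as in \cite{acharya,kim,blm}. That shortens Step~2 and leaves the other four in place.

Our proof omits Steps~1 and~3. A single use of Jensen's inequality, against an explicit Gaussian density, does the work of Steps~2 and~4. Of Step~5 we keep the prior and the integration by parts. The latter is now applied to the density of the samples, whose smoothness is a hypothesis.

The reason for the saving is that Steps~1--4 concern the best approximation of $S$ by a function of $Y$. Indeed, the supremum over $g$ of the left side of \eqref{eq:lemma} below is $\E_\theta\|\E_\theta[S|Y]\|^2$. To bound the risk of a given estimator, we do not need to find this best approximation or to recognize it as a score. One explicit $g$ is enough.

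\section{Proofs of Lower Bounds}
\label{sec:proofs}

\subsection{Preliminaries}

We may assume $\rho>0$, since the case $\rho=0$ follows by taking a limit. Put
\[
S=\sum_{i=1}^nS_\theta(U_i),\quad \nu=n\rho^2,\quad C=\frac12\ln\left(1+\frac{nP}{\sn}\right).
\]
The samples are independent, so $S$ is the score of $U$, and
\begin{equation}
\label{eq:subg}
\E_\theta S=0,\qquad \E_\theta e^{\langle v,S\rangle}\le e^{\nu\|v\|^2/2}\quad(v\in\R^d).
\end{equation}
Since $|x|\le e^x+e^{-x}$, it follows that $\E_\theta|S_j|\le2e^{\nu/2}$ for every coordinate $j$ and every $\theta$.

\begin{lemma}
\label{lem:main}
For every $\theta\in\Theta$ and every bounded $g:\R^s\to\R^d$,
\begin{equation}
\label{eq:lemma}
\E_\theta\big[2\langle g(Y),S\rangle-\|g(Y)\|^2\big]\le2\nu sC.
\end{equation}
\end{lemma}

\begin{proof}
Let $F(U,y)=(2\langle g(y),S\rangle-\|g(y)\|^2)/(2\nu)$. For each fixed $y$, taking $v=g(y)/\nu$ in \eqref{eq:subg} gives $\E_\theta e^{F(U,y)}\le1$. Let $q$ be the density of $\mathcal N(\E_\theta Y,\tau^2I_s)$, where $\tau^2=\sn+nP$. When we integrate over $Y$ given $U$, the channel density cancels:
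\begin{equation}
\label{eq:cancel}
\E_\theta\!\left[e^{F(U,Y)}\frac{q(Y)}{w(Y|U)}\right]
=\int q(y)\,\E_\theta e^{F(U,y)}\,dy\le1.
\end{equation}
By Jensen's inequality, therefore,
\begin{align}
\E_\theta F(U,Y)&\le\E_\theta\ln\frac{w(Y|U)}{q(Y)}\label{eq:jensen}\\
&=sC-\frac{\E\|Z\|^2}{2\sn}+\frac{\E_\theta\|Y-\E_\theta Y\|^2}{2\tau^2}.\notag
\end{align}
In the last line, the first fraction equals $s/2$. The second is at most $s/2$, because the variances of the independent vectors $X_1,\dots,X_n,Z$ add, and by \eqref{eq:power} their total is at most $s\tau^2$. Hence $\E_\theta F(U,Y)\le sC$.
\end{proof}

\subsection{Proof of main lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We bound the worst-case risk over the cube $[-B,B]^d$. Clipping each coordinate of $\hat\theta$ to $[-B,B]$ does not increase the loss there, so assume that $\hat\theta$ is bounded. Draw $\theta$ from the density
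\[
\mu(\theta)=\prod_{j=1}^d\frac1B\cos^2\frac{\pi\theta_j}{2B},\qquad\theta\in(-B,B)^d.
\]
Let $\E$ denote expectation over $(\theta,U,Y)$, and set
\[
\Delta=\hat\theta(Y)-\theta,\qquad G=\nabla\ln\mu(\theta).
\]
Since $G_j=-\frac\pi B\tan\frac{\pi\theta_j}{2B}$, we have
\begin{equation}
\label{eq:prior}
\E\|G\|^2=\frac{d\pi^2}{B^3}\int_{-B}^B\sin^2\frac{\pi t}{2B}\,dt=\frac{d\pi^2}{B^2}.
\end{equation}

The joint density of $(\theta,U,Y)$ is $h=\mu(\theta)p_\theta(u)w(y|u)$. It vanishes at $\theta_j=\pm B$. By (i) it is continuously differentiable in $\theta_j$ for almost every $u$, with $\partial h/\partial\theta_j=(S_j+G_j)h$. (Where $p_\theta(u)=0$, both sides are zero.) Integrating by parts in $\theta_j$ with all other variables fixed gives
\begin{equation}
\label{eq:parts}
\E\langle\Delta,S+G\rangle=\sum_{j=1}^d\int\Delta_j\frac{\partial h}{\partial\theta_j}=\sum_{j=1}^d\int h=d.
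\end{equation}
Fubini's theorem applies here because $\Delta$ is bounded and $S$ and $G$ are integrable.

Now fix $\lambda>0$. For each $\theta$ in the open cube, apply Lemma~\ref{lem:main} to the bounded function
\begin{equation}
\label{eq:g}
g(y)=\lambda\big(\hat\theta(y)-\theta\big)-G.
\end{equation}
Expanding the square and using $\E_\theta\langle G,S\rangle=0$, we obtain
\[
2\lambda\,\E_\theta\langle\Delta,S+G\rangle-\lambda^2\,\E_\theta\|\Delta\|^2\le2\nu sC+\|G\|^2.
\]
Average this over $\theta$. By \eqref{eq:prior} and \eqref{eq:parts},
\[
2\lambda d-\lambda^2\,\E\|\Delta\|^2\le K,\qquad K\triangleq2\nu sC+\frac{d\pi^2}{B^2}.
\]
The choice $\lambda=K/d$ gives $\E\|\Delta\|^2\ge d^2/K$, which is the right side of \eqref{eq:main}. The worst-case risk is at least this average risk.
\end{proof}

\subsection{Specific models and general channels}

\begin{proof}[Proof of Corollary~\ref{cor:models}]
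Both densities are smooth and positive in $\theta$, so (i) holds. In (a), the ball contains $[-B,B]^d$, and the score $(U_i-\theta)/\sigma^2$ has law $\mathcal N(0,\sigma^{-2}I_d)$.

In (b), the coordinates of the score are independent and centered. The $j$th takes the values $1/\theta_j$ and $-1/(1-\theta_j)$, which differ by at most $1/(\frac14-\varepsilon^2)=2\rho$. Hoeffding's lemma \cite[Ch.~2]{blm} says that a centered variable confined to an interval of length $2\rho$ is sub-Gaussian with parameter $\rho$. By independence, the same is true of $\langle v,S_\theta(U_i)\rangle$ for each unit vector $v$. Translate the parameter by $-\frac12$ in each coordinate and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Now $w(y|u)$ is the product of the $s$ transition densities. In the proof of Lemma~\ref{lem:main}, let $q$ be the product of the marginal densities of $Y_1,\dots,Y_s$ under $\theta$. The equality in \eqref{eq:cancel} becomes ``$\le$'', since $w$ may vanish. The right side of \eqref{eq:jensen} is then $\sum_tI_\theta(X^{(t)};Y_t)$, by the definition of mutual information. So the lemma holds with $C_\mathrm{total}$ in place of $C$. Apart from the lemma, the proof of Theorem~\ref{thm:main} uses only one property of the channel, that $w$ does not depend on $\theta$. It therefore applies unchanged.
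\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We proved the lower bound of Lee, Barnes and \"Ozg\"ur with one use of Jensen's inequality and one integration by parts, under fewer regularity conditions. The power constraint enters only through the variance of the received signal, and smoothness is required only of the sample density.

The order of the bound is unchanged. For $s=d$ and fixed $P/\sn$, a factor of order $\log n$ still separates it from the risk of the analog schemes in \cite{lee}, and our argument does not determine whether that factor can be removed.

\end{document}
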